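# Conjugate-Gradient Rates for Subsampled Hessian Newton Methods

Claude

*Autonomous unpublished manuscript*

**Keywords:** Subsampled Hessian, flexible conjugate gradient, random preconditioning, iteration complexity.

## Abstract

A subsampled Hessian Newton method draws a new subset of the data at every iteration, so it is a gradient method with a random preconditioner. Wang, Huang and Lin observed that it runs faster if each direction is combined with the previous one through a two-variable sub-problem. We study how much such combinations can achieve. Our main theorem shows that, if all directions are kept, the method obeys a spectral bound of conjugate-gradient type for the *mean* preconditioner. The iteration count grows with the square root of the condition number of the bulk of the spectrum, and outlying eigenvalues at both ends enter only through their logarithms. The preconditioners may fluctuate by a constant factor, and the function need not be quadratic. If only the last $m$ directions and steps are kept, the worst-case count is of order $\kappa/m$ for large condition number $\kappa$, and an arbitrarily small fixed fluctuation destroys the square root. Three suitably chosen directions restore it. With subsets of size $s$ and proper damping, this gives $O(\sqrt{\kappa/s})$ iterations where the two-variable method needs $\Omega(\kappa/s)$.

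## 1 Introduction

Many supervised learning models are trained by minimizing a regularized average of $l$ losses,

$$\min_{w\in R^n} f(w),\qquad f(w)\equiv\frac{\lambda}{2}\|w\|^2+\frac1l\sum_{i=1}^l\xi_i(w). \tag{1}$$

We assume $0\preceq\nabla^2\xi_i\preceq LI$ and let $\kappa=L/\lambda\ge1$. Because products with the full Hessian are expensive, Byrd et al. [2011] draw a subset $S_k$ at iteration $k$ and use

$$H_{S_k}\equiv\lambda I+\frac1s\sum_{i\in S_k}\nabla^2\xi_i(w_k).$$

In this paper $S_k$ consists of $s$ independent uniform draws. With $g_k=\nabla f(w_k)$ and a damping parameter $\tau\ge0$, the direction $d_k$ solves

$$(H_{S_k}+\tau I)d_k=-g_k. \tag{2}$$

Wang et al. [2015] found that this method can lose to the full-Hessian method. Their remedy is to minimize the full quadratic model over the plane spanned by $d_k$ and the previous direction. They prove convergence, but give no rate.

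The competitor is strong because it runs the conjugate gradient (CG) method, which adapts to the spectrum. For eigenvalues $h=(h_1,\dots,h_n)$, with $\log^+=\max(\log,0)$, define

$$\mathcal K(h,\epsilon)\equiv\inf_{0<a\le b}\left\{\sqrt{\frac ba}\Big(1+\log\frac1\epsilon+\sum_i\log^+\frac a{h_i}\Big)+\sum_i\log^+\frac{h_i}b\right\}. \tag{3}$$

On a quadratic, CG reaches relative accuracy $\epsilon$ in $O(\mathcal K(h,\epsilon))$ steps [Axelsson and Lindskog, 1986, van der Sluis and van der Vorst, 1986]. In exact arithmetic each term of the last sum can even be capped at one. The bound (3) can be far below $\sqrt\kappa$. For example, if $r$ eigenvalues equal $1/\kappa$ and the others lie in $[1/2,1]$, it is $O(r\log\kappa+\log(1/\epsilon))$.

This theory needs a fixed preconditioner. With a changing one, CG can be as slow as steepest descent even if every direction is kept [Knyazev and Lashuk, 2007]. Standard analyses of subsampled Newton methods treat one step at a time [Roosta-Khorasani and Mahoney, 2019, Bollapragada et al., 2019]. Accelerated variants need tuned momentum, and their bounds depend on the extreme eigenvalues [Ye et al., 2020].

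We begin in Section 2 by showing that the two-direction method needs $\Omega(\kappa/s)$ iterations in the worst case. Section 3 describes larger sub-problems. Section 4 contains the main result, Theorem 2: if the random preconditioners share a conditional mean and all directions are kept, then (3) holds for the spectrum preconditioned by that mean. The algorithm needs to know neither the mean nor the spectrum. Section 5 applies the theorem to least squares, logistic regression, maximum entropy and l2-loss SVM. In Section 6 we prove that a window of $m$ recent directions gains a factor of order $m$ and no more.

All results assume exact arithmetic, and constants are not optimized.

## 2 The Two-Direction Method and Its Worst-Case Performance

Let $w^*$ be the minimizer, $\Delta_k=f(w_k)-f(w^*)$, and $p_k=w_{k+1}-w_k$. We write $\|v\|_G^2=v^TGv$. On a quadratic, Algorithm 2 of Wang et al. [2015] accepts the unit step and gives

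$$w_{k+1}=\arg\min\{f(w): w\in w_k+\operatorname{span}\{d_k,\bar d_k\}\},\qquad \bar d_0=0. \tag{4}$$

The previous direction $\bar d_k$ may be taken as $d_{k-1}$ or as the combined step $p_{k-1}$. We cover both choices.

**Theorem 1.** *Let $\kappa>9s$, $K\ge1$ and $\delta\in(0,1)$, and let (2) be solved exactly. For each statement below there is a quadratic problem (1) on which it holds with probability at least $1-\delta$.*

*(a) If $\tau=0$, every sequence with $w_{k+1}\in w_0+\operatorname{span}\{d_0,\dots,d_k\}$ satisfies $\Delta_k\ge(1-9s/\kappa)^k\Delta_0$ for $k\le K$.*

*(b) If $\lambda+\tau\le L/(100s)$, then (4), with either choice of $\bar d_k$, satisfies $\Delta_k\ge\Delta_0/8$ for $k\le\kappa/(5400s)$.*

*Proof.* Put $\gamma=\lambda+\tau$. Take a rational $\pi\in(0,1)$ with denominator $Q$, and let $q=(1-\pi)^s$. Let $\omega$ be uniform on $\{0,\dots,Q-1\}^D$. Our vectors are the real functions of $\omega$, with inner product $E_\omega[uv]$.

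There is one example for each pair $(i,j)$ with $1\le i\le D$ and $0\le j<Q$. Its Hessian is multiplication by $L\cdot1\{(\omega_i+j)\bmod Q<\pi Q\}$. The full Hessian is therefore $(\lambda+L\pi)I$. We choose the linear terms so that $g_0$ is a nonzero constant function.

For large $D$, with probability at least $1-\delta$ no index $i$ is drawn twice in the iterations considered. Assume this event. Then $(H_{S_k}+\tau I)^{-1}$ is multiplication by a function $B_k$ of coordinates of $\omega$ that have not been used before. This function equals $1/\gamma$ on a set of measure $q$ and is at most $s/L$ elsewhere. Define $\nu$ by $1+\nu=E_\omega B_k^2/(E_\omega B_k)^2$. Then

$$\frac{q}{(q+\gamma s/L)^2}\le1+\nu\le\frac1q. \tag{5}$$

Since $g_k$ depends only on earlier coordinates, $-d_k$ is a positive multiple of $g_k+n_k$. Here $\|n_k\|^2=\nu\|g_k\|^2$, and $n_k$ is orthogonal to all functions of the earlier coordinates.

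(a) Choose $q\in[s/(2\kappa),s/\kappa]$, so that $1+\nu\ge\kappa/(9s)$ by (5). Let $e_k$ be the component of $g_0$ orthogonal to $\operatorname{span}\{d_0,\dots,d_{k-1}\}$. Then $g_k-e_k$ lies in that span. Hence $\|g_k\|\ge\|e_k\|$ and $\Delta_k/\Delta_0\ge\|e_k\|^2/\|e_0\|^2$. The new orthogonal direction is $e_k+n_k$, with $\|n_k\|^2\ge\nu\|e_k\|^2$. Therefore $\|e_{k+1}\|^2\ge(1-1/(1+\nu))\|e_k\|^2$.

(b) Choose $q\in[0.04,0.05]$, so that $12\le\nu\le24$ and $\pi\ge0.95/s$. Append one variable on which all loss Hessians vanish. After rescaling the two blocks, the Hessian is $A=\operatorname{diag}(\mu,I)$ with

$$\mu=\frac{\lambda/\gamma}{(\lambda+L\pi)E_\omega B_k}\le\frac{\lambda}{qL\pi}\le\frac{27s}{\kappa}.$$

If $g_k=(y_k,z_k)$ and $b_k=\|z_k\|^2$, we may take $d_k=-(y_k,z_k+n_k)$ with $\|n_k\|^2=\nu b_k$. Choose $y_0=b_0=1$. The claim is trivial unless $\kappa\ge5400s$, in which case $\mu\nu\le1/5$.

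Call $|v_1|/\|v\|_A$ the slope of $v$, where $v_1$ is the appended coordinate; the zero vector has slope zero. We show by induction, for $k\le1/(200\mu)$, that

- $|y_k-1|\le1/2$ and $b_k\ge1/(2\nu)$;
- all $d_j$ and $p_j$ with $j<k$ have slope at most 5.

These hypotheses give $\mu y_k^2\le b_k$, so $\|g_k\|_A^2\le2b_k$.

With either choice, $\bar d_k$ belongs to the previous plane, so $g_k^T\bar d_k=0$. Hence $p_k=\alpha v$, where $v$ is $d_k$ minus its $A$-orthogonal projection on $\bar d_k$, and $\alpha=(y_k^2+b_k)/\|v\|_A^2$. The noise $n_k$ does not contribute to the projection. The projection thus has $A$-norm at most $\sqrt{2b_k}$, and $\nu b_k\le\|v\|_A^2\le\|d_k\|_A^2\le(2+\nu)b_k$. The slopes of $d_k$ and $p_k$ are at most

$$\frac{3/2+5\sqrt{2b_k}}{\sqrt{\nu b_k}}\le\frac{3}{\sqrt2}+5\sqrt{\frac2\nu}\le5.$$

The new gradient contains the orthogonal component $-\alpha n_k$, so

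$$b_{k+1}\ge\alpha^2\nu b_k\ge\frac{\nu(y_k^2+b_k)^2}{(2+\nu)^2b_k}\ge\frac{4\nu y_k^2}{(2+\nu)^2}\ge\frac1{2\nu}.$$

Finally, $\sum_j\|p_j\|_A^2\le2\Delta_0\le2/\mu$. By Cauchy–Schwarz, $|y_{k+1}-1|\le5\sqrt{2(k+1)\mu}$, which is at most $1/2$ if $k+1\le1/(200\mu)$. This completes the induction, and $\Delta_k\ge y_k^2/(2\mu)\ge\Delta_0/8$. □

These problems have very large dimension, so the theorem restricts guarantees that are independent of $n$. Part (a) shows that damping is necessary for acceleration by past directions. Part (b) shows that damping of size $L/(200s)$, which will suffice for our methods, does not rescue (4).

## 3 Larger Sub-problems for Subsampled Newton Directions

We keep the directions $d_k$ and change only the space over which $f$ is minimized.

**Algorithm 1** Subsampled Hessian Newton method with subspace minimization

1. Given $w_0$ and $\tau$.
2. For $k=0,1,\dots$, while $g_k\ne0$:
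   - Draw $S_k$, and obtain $d_k$ by solving (2) exactly or approximately.
   - Choose a subspace $W_k$ containing $d_k$.
   - Let $w_{k+1}$ minimize $f$ over $w_k+W_k$.

We study three choices. Vectors with negative indices are zero.

- *All:* $W_k=\operatorname{span}\{d_0,\dots,d_k\}$.
- *Window($m$):* $W_k=\operatorname{span}\{d_k,\dots,d_{k-m},\,p_{k-1},\dots,p_{k-m}\}$.
- *Three($T$):* $W_k=\operatorname{span}\{d_k,\ \sum_{j=t}^kd_j,\ w_k-w_t\}$, where $t=T\lfloor k/T\rfloor$.

As in Wang et al. [2015], we regard a full access to the data as the main cost. On a quadratic, each choice needs one new full Hessian-vector product per iteration. For a linear model with data matrix $X$, one can store the vectors $Xd_j$. The sub-problem is then solved without touching $X$, and an iteration costs two full accesses. The storage of *All* grows with $k$, while that of *Three* does not.

### 3.1 Relations with Prior Works on Combining Directions

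On a quadratic, *All* is the untruncated flexible CG method, and $W_k=\operatorname{span}\{d_k,p_{k-1},\dots,p_{k-m}\}$ gives its truncated version [Axelsson and Vassilevski, 1991, Golub and Ye, 1999, Notay, 2000]. These works treat the variation of the preconditioner deterministically, as do Güttel and Nyman [2026] for flexible GMRES. Knyazev and Lashuk [2007] also test random preconditioners numerically. We know of no earlier bound of the form (3) that allows fluctuations of constant size.

For exact gradients, *Three* is essentially the method of Nemirovski [1982], and the proof in Section 4.2 adapts his argument. Deterministic subspace methods with accelerated rates are developed by Narkiss and Zibulevsky [2005], Wang et al. [2019] and Kuruzov et al. [2026]. The first two also use stored products $Xd_j$.

Square-root rates under unbiased multiplicative noise are known for tuned momentum methods [Gower et al., 2018, Vaswani et al., 2019]. The new feature of Theorem 2 is that a method without such parameters also adapts to both ends of the spectrum. On the negative side, Lacotte and Pilanci [2019] show that momentum does not help with refreshed Gaussian sketches. Theorem 1(a) rests on the same mechanism.

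On a quadratic one could instead keep a single subset throughout and run ordinary preconditioned CG. The usual guarantee then needs that one matrix to be a spectral approximation, which costs a logarithmic factor in $s$. Our analysis concerns resampling and requires no individual sample to be a good approximation.

## 4 Convergence

In this section the directions need not come from (2). Let $f$ be convex and differentiable. We assume positive definite matrices $A_-\preceq A_+$ such that

$$\tfrac12\|y-x\|_{A_-}^2\le f(y)-f(x)-\nabla f(x)^T(y-x)\le\tfrac12\|y-x\|_{A_+}^2 \tag{6}$$

for all $x,y$ in the sublevel set of $w_0$. For a quadratic, both matrices are the Hessian. For every $v\neq0$, (6) implies

$$f(w_k)-\min_\alpha f(w_k+\alpha v)\ge\frac{(g_k^Tv)^2}{2\|v\|_{A_+}^2}. \tag{7}$$

Indeed, applying (6) where the line returns to the level $f(w_k)$ shows that the minimizer of the upper model lies in the sublevel set.

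Let $E_k$ denote expectation given the history up to the computation of $w_k$. We assume a fixed positive definite $P$ and constants $\eta\ge0$ and $\rho\ge1$ such that, whenever $g_k\ne0$,

$$\|E_kd_k+Pg_k\|_{P^{-1}}\le\eta\|g_k\|_P, \tag{8}$$

$$E_k\|d_k\|_{P^{-1}}^2\le\rho^2\|g_k\|_P^2, \tag{9}$$

$$g_k^Td_k<0\quad\text{and}\quad E_k\big[\|g_k\|_P^2/|g_k^Td_k|\big]\le\rho. \tag{10}$$

Thus $P$ is the mean preconditioner, $\eta$ is a bias, and $\rho$ measures the fluctuation. For example, if $d_k=-B_kg_k$ with $E_kB_k=P$ and $P/\rho\preceq B_k\preceq\rho P$, the conditions hold with $\eta=0$.

Algorithm 1 is invariant under linear changes of variables, so in the proofs of this section we take $P=I$. If the algorithm stops, we set later gradients and directions to zero.

In CG the gradients are orthogonal. Here they are not, but they behave as if they were in sums whose coefficients do not anticipate the future.

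**Lemma 1.** *Let $P=I$ and $\eta^2T\le1$. For $t\le k<t+T$, let $c_k$ be determined by the history up to $w_k$, and suppose $g_k\perp\sum_{j=t}^{k-1}c_jd_j$. If $\Gamma^2\equiv E_t\sum_kc_k^2\|g_k\|^2$ is finite, then*

$$E_t\Big\|\sum_{k=t}^{t+T-1}c_kg_k\Big\|^2\le25\rho^2\Gamma^2.$$

*Proof.* Write $d_k=-g_k+b_k+n_k$, where $b_k=E_kd_k+g_k$. Let $q_k=\sum_{j=t}^kc_jd_j$ and $Q^2=\max_kE_t\|q_k\|^2$. By orthogonality, (8) and (9),

$$E_k\|q_k\|^2\le\|q_{k-1}\|^2+2\eta|c_k|\|g_k\|\|q_{k-1}\|+\rho^2c_k^2\|g_k\|^2.$$

Summing and using Cauchy–Schwarz gives $Q^2\le2\eta\sqrt T\,\Gamma Q+\rho^2\Gamma^2$, so $Q\le(\rho+2)\Gamma$. Now

$$\sum_kc_kg_k=-q_{t+T-1}+\sum_kc_kb_k+\sum_kc_kn_k.$$

The second term has root mean square at most $\eta\sqrt T\,\Gamma\le\Gamma$. The third is a sum of martingale differences, so its root mean square is at most $\rho\Gamma$. The total is at most $(2\rho+3)\Gamma\le5\rho\Gamma$. □

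### 4.1 Convergence When All Directions Are Kept

**Theorem 2.** *Assume (6) and (8)–(10). For any $0<a\le b$, put*

$$T=\Big\lceil1000\rho^3\sqrt{b/a}\Big\rceil,\qquad \Xi_-=\sum_i\log^+\frac a{\lambda_i(PA_-)},\qquad \Xi_+=\sum_i\log^+\frac{\lambda_i(PA_+)}b,$$

*where $\lambda_i(\cdot)$ denotes the eigenvalues. Suppose $\eta^2T\le1$, and let $\epsilon,\delta\in(0,1)$. Then Algorithm 1 with the choice* All *satisfies $\Delta_k\le\epsilon\Delta_0$, with probability at least $1-\delta$, for all*

$$k\ge T\Big(1+\log\frac1\epsilon+4\log\frac1\delta+2\Xi_-\Big)+\Xi_+.$$

The algorithm does not use $a$ or $b$. For a quadratic with Hessian $H$, $\eta=0$ and constant $\rho$, the bound is therefore $O(\mathcal K(h,\epsilon\delta))$, where $h$ is the spectrum of $PH$.

The iterates do not lie in a Krylov space of $PH$, so polynomial approximation is unavailable. We replace it by a volume argument. Determinants have been used for ordinary CG by Kaporin [1994].

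**Lemma 2.** *Let $G$ and $G'$ be positive definite, and let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $G'^{-1}G$. For nonzero vectors $y_1,y_2,\dots$, put*

$$h_j=\operatorname{dist}_G(y_j,\operatorname{span}\{y_i:i<j\})^2/\|y_j\|_{G'}^2.$$

*Then $\prod_j\max(1,h_j/c)\le\prod_i\max(1,\sigma_i/c)$ for every $c>0$.*

*Proof.* Let $Y$ have as columns the $e$ vectors with $h_j>c$. They are linearly independent, and deleting the other vectors only increases the distances. Gram–Schmidt, eigenvalue interlacing and Hadamard's inequality give, in turn,

$$\prod_{j:h_j>c}h_j\|y_j\|_{G'}^2\le\det(Y^TGY)\le\sigma_1\cdots\sigma_e\det(Y^TG'Y)\le\sigma_1\cdots\sigma_e\prod_{j:h_j>c}\|y_j\|_{G'}^2.$$

Cancel the norms and divide by $c^e$. □

*Proof of Theorem 2.* Let $V_k=\operatorname{span}\{d_0,\dots,d_{k-1}\}$, so that $g_k\perp V_k$. Split the first $JT$ iterations into blocks $I_j=\{jT,\dots,(j+1)T-1\}$, $0\le j<J$. Put

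$$x_j=w_{jT}\ \ (j\le J),\qquad x_{J+1}=w^*,\qquad D_j=f(x_j)-f(x_{j+1}).$$

Then $D_0\le\Delta_0$ and $D_J=\Delta_{JT}$. We bound the ratios $D_{j+1}/D_j$, assuming for now that no gradient in these blocks vanishes.

*Large eigenvalues.* Define

$$\ell_k=\frac{\operatorname{dist}_{A_+}(d_k,V_k)^2}{\|d_k\|^2},\qquad Z_k=\frac{\|g_k\|^2\|d_k\|^2}{(g_k^Td_k)^2}.$$

Let $\bar\ell_j$ and $\bar Z_j$ be their geometric means over $I_j$. Apply (7) to $d_k$ minus its $A_+$-projection on $V_k$. Because $g_k\perp V_k$,

$$\Delta_k-\Delta_{k+1}\ge\frac{\|g_k\|^2}{2\ell_kZ_k}.$$

The arithmetic–geometric mean inequality, applied once to $D_j$ and once to $\sum_k1/\|g_k\|$, gives

$$\Big(\sum_{k\in I_j}\frac1{\|g_k\|}\Big)^2\ge\frac{T^3}{2D_j\bar\ell_j\bar Z_j}. \tag{11}$$

Lemma 2 with $G=A_+$ and $G'=I$ gives

$$\prod_j\max(1,\bar\ell_j/b)\le e^{\Xi_+/T}. \tag{12}$$

*Small eigenvalues.* Let $y_j=x_j-x_{j+2}$ and $h_j=\operatorname{dist}(y_j,V_{jT})^2/\|y_j\|_{A_-}^2$. The vectors $y_{j-2},y_{j-4},\dots$ lie in $V_{jT}$. Apply Lemma 2 with $G=I$, $G'=A_-$ and $c=1/a$, separately to even and to odd $j$. We obtain

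$$\prod_j\max(1,ah_j)\le e^{2\Xi_-}. \tag{13}$$

Moreover $\nabla f(x_{j+2})\perp y_j$, so (6) gives $\|y_j\|_{A_-}^2\le2(D_j+D_{j+1})$.

*The recursion.* For $k\in I_j$ and $v\in V_{jT}$, convexity and $g_k\perp V_k$ imply

$$D_{j+1}\le f(w_k)-f(x_{j+2})\le g_k^T(w_k-x_{j+2})=g_k^T(y_j-v).$$

Divide by $\|g_k\|$, sum over $I_j$, and choose $v$ nearest to $y_j$. With

$$X_j=\frac1{25\rho^2T}\Big\|\sum_{k\in I_j}\frac{g_k}{\|g_k\|}\Big\|^2,$$

this yields

$$D_{j+1}^2\Big(\sum_{k\in I_j}\frac1{\|g_k\|}\Big)^2\le50\rho^2TX_jh_j(D_j+D_{j+1}).$$

Put $Y_j=X_j\bar Z_j/\rho^4$. From (11) and the choice of $T$,

$$D_{j+1}^2\le\theta_jD_j(D_j+D_{j+1}),\qquad \theta_j=\frac{100\rho^6Y_j\bar\ell_jh_j}{T^2}\le10^{-4}\,Y_j\cdot\frac{\bar\ell_j}b\cdot ah_j.$$

Solving this quadratic inequality,

$$\frac{D_{j+1}}{D_j}\le\theta_j+\sqrt{\theta_j}\le\frac1{50}\max(1,Y_j)\max(1,\bar\ell_j/b)\max(1,ah_j).$$

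Multiplying over $j$ and using (12) and (13),

$$\frac{\Delta_{JT}}{\Delta_0}\le50^{-J}e^{2\Xi_-+\Xi_+/T}\prod_{j<J}\max(1,Y_j). \tag{14}$$

If a gradient vanishes, set $g_k/\|g_k\|=0$ and $Z_k=1$ from then on. The left side of (14) is then zero, so (14) always holds.

*The random factors.* Lemma 1 with $c_k=1/\|g_k\|$ gives $E_{jT}X_j\le1$. By Hölder's inequality, (9) and (10),

$$E_kZ_k^{1/3}\le\Big(E_k\frac{\|d_k\|^2}{\|g_k\|^2}\Big)^{1/3}\Big(E_k\frac{\|g_k\|^2}{|g_k^Td_k|}\Big)^{2/3}\le\rho^{4/3}.$$

A geometric mean is at most the arithmetic mean, so $E_{jT}\bar Z_j^{1/3}\le\rho^{4/3}$. Hölder's inequality with exponents $4$ and $4/3$ now gives $E_{jT}Y_j^{1/4}\le1$. Conditioning block by block,

$$E\prod_{j<J}\max(1,Y_j)^{1/4}\le2^J.$$

Since $16/50<1/e$, (14) and Markov's inequality give

$$\Pr(\Delta_{JT}>\epsilon\Delta_0)\le\big(\epsilon^{-1}e^{-J+2\Xi_-+\Xi_+/T}\big)^{1/4}.$$

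Take $J=\lceil\log(1/\epsilon)+4\log(1/\delta)+2\Xi_-+\Xi_+/T\rceil$. The theorem follows because $\Delta_k$ is nonincreasing. □

The proof is unchanged if we start counting at a later iteration and keep the earlier directions. The assumptions are then needed only from that iteration on.

### 4.2 Convergence with Limited Memory

Let $\bar\kappa=\lambda_{\max}(PA_+)/\lambda_{\min}(PA_-)$ and $T_*=\lceil40\rho^2\sqrt{\bar\kappa}\rceil$.

**Theorem 3.** *Assume (6), (8), (9) and $\eta^2T_*\le1$, and let $\epsilon\le1/2$. Then $E\Delta_k\le\epsilon\Delta_0$ after*

- *$O(\rho^2\sqrt{\bar\kappa}\log(1/\epsilon))$ iterations of* Three($T_*$);
- *$O\big((\rho^4\bar\kappa/m+\rho^2\sqrt{\bar\kappa})\log(1/\epsilon)\big)$ iterations of* Window($m$).

*Proof.* Consider $T\le T_*$ iterations, starting at $t$, in which $W_k$ contains $d_k$, $\sum_{j=t}^kd_j$ and $w_k-w_t$. Then $g_k$ is orthogonal to $\sum_{j=t}^{k-1}d_j$ and to $w_k-w_t$. By convexity,

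$$T\Delta_{t+T}\le\sum_k\Delta_k\le\Big(\sum_kg_k\Big)^T(w_t-w^*).$$

By (6), $\|w_t-w^*\|^2\le2\Delta_t/\lambda_{\min}(A_-)$. Since $\eta\le1/2$, (7)–(9) and Cauchy–Schwarz give

$$E_k(\Delta_k-\Delta_{k+1})\ge\frac{(E_k\,g_k^Td_k)^2}{2E_k\|d_k\|_{A_+}^2}\ge\frac{\|g_k\|^2}{8\rho^2\lambda_{\max}(A_+)}.$$

Let $x=E_t\Delta_{t+T}/\Delta_t$. Lemma 1 with $c_k=1$ yields $T^2x^2\le400\rho^4\bar\kappa(1-x)$. Hence $x\le1/2$ or $1-x\ge T^2/T_*^2$. In both cases $x\le1-T^2/(2T_*^2)$. Apply this to consecutive blocks, with $T=T_*$ for *Three* and $T=\min(m,T_*)$ for *Window*. □

If $T_*$ is unknown, one can keep the two extra vectors of *Three* for every period $2^j$. The same order of convergence then holds with a sub-problem of dimension $O(\log k)$.

## 5 Examples: Least Squares, Logistic Regression, Maximum Entropy and l2-loss SVM

We now check (8)–(10) for subsampled Hessians. Fix $w$, and put

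$$\gamma=\lambda+\tau,\qquad \vartheta=\frac{L}{s\gamma},\qquad M=\nabla^2f(w)+\tau I,\qquad M_S=H_S+\tau I,\qquad P=E[M_S^{-1}].$$

The proof below uses the replace-one-example argument of Bousquet and Elisseeff [2002]; see also Mourtada and Rosasco [2022].

**Lemma 3.** *We have $M^{-1}\preceq P\preceq(1+\vartheta)M^{-1}$. The direction $d=-M_S^{-1}g$ satisfies (8)–(10) with $\eta=0$ and $\rho=1+2\vartheta$.*

*Proof.* Let $Z=M_S-M$. Then $EZ=0$, $EZ^2\preceq(L/s)M$, and

$$M_S^{-1}=M^{-1}-M^{-1}ZM^{-1}+M^{-1}ZM_S^{-1}ZM^{-1}.$$

Since $0\preceq M_S^{-1}\preceq I/\gamma$, taking expectations proves the first claim.

Let $G_1$ be the first sampled loss Hessian, and let $x=M_S^{-1}g$. Let $x'$ be the solution when $G_1$ is replaced by an independent copy $G_0$, and $x^-$ the solution when it is replaced by zero. From $(M_S-G_1/s)(x^--x)=G_1x/s$ we get

$$\sqrt L\,\|x-x^-\|\le\vartheta\|x\|_{G_1}.$$

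In the same way, $\sqrt L\,\|x'-x^-\|\le\vartheta\|x'\|_{G_0}$. Therefore

$$\|x\|_{G_0}\le(1+\vartheta)\|x'\|_{G_0}+\vartheta\|x\|_{G_1}.$$

The left side has second moment $E\,x^T(M-\gamma I)x$. By symmetry, both norms on the right have second moment $E\,x^T(M_S-\gamma I)x$. Hence

$$E\|x\|_M^2\le\rho^2E\,x^TM_Sx=\rho^2\|g\|_P^2.$$

Because $P^{-1}\preceq M$, (9) follows.

For (10), let $v=M^{-1}g$. Cauchy–Schwarz gives $1/(g^TM_S^{-1}g)\le v^TM_Sv/(g^Tv)^2$. The expectation of the right side is $1/(g^TM^{-1}g)\le(1+\vartheta)/\|g\|_P^2$. □

From now on $\tau=cL/s$ for a constant $c>0$. Then $\vartheta\le1/c$ for every sample size and dimension. Implicit constants depend only on $c$.

### 5.1 Least Squares

**Corollary 1.** *Let the losses in (1) be quadratic, let $h_i$ be the eigenvalues of $\nabla^2f$, and put $\tilde h_i=h_i/(h_i+\tau)$. Let (2) be solved exactly. With probability at least $1-\delta$,* All *reaches $\Delta_k\le\epsilon\Delta_0$ in $O(\mathcal K(\tilde h,\epsilon\delta))$ iterations. Moreover,*

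$$\mathcal K(\tilde h,\epsilon)\le\min\Big\{\mathcal K(h,\epsilon),\ \sqrt{1+c\kappa/s}\,\big(1+\log(1/\epsilon)\big)\Big\}. \tag{15}$$

*For $\epsilon\le 1/2$,* Three *reaches $E\Delta_k\le\epsilon\Delta_0$ in $O(\sqrt{1+\kappa/s}\,\log(1/\epsilon))$ iterations.*

*Proof.* By Lemma 3, the ordered eigenvalues of $P\nabla^2f$ lie in $[\tilde h_i,(1+\vartheta)\tilde h_i]$. Apply Theorem 2 with thresholds $a$ and $(1+\vartheta)b$, and apply Theorem 3.

The map $\psi(x)=x/(x+\tau)$ satisfies $1\le\psi(y)/\psi(x)\le y/x$ for $x\le y$. Using the thresholds $\psi(a)$ and $\psi(b)$ in (3) gives the first bound in (15). Using $\psi(\lambda)$ and $1$ gives the second. □

Wang et al. [2015] sought a subsampled method that does not lose to the full Hessian. Inequality (15) provides this at the level of guarantees on full data accesses. On every data set the bound is, up to a constant, no worse than the bound (3) for full-Hessian CG, and the subset caps it at order $\sqrt{1+\kappa/s}$. For $c=1/200$, Theorem 1(b) shows that the two-direction method can need the square of this number.

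### 5.2 Logistic Regression and Maximum Entropy

Now the mean preconditioner changes with $w_k$, and in practice (2) is solved by CG only until

$$\|(H_{S_k}+\tau I)d_k+g_k\|\le\sigma\|g_k\|.$$

Both effects are absorbed by the bias $\eta$. Suppose that on the current sublevel set, for all $i$,

$$e^{-u}(\nabla^2\xi_i(w^*)+\lambda I)\preceq\nabla^2\xi_i(w)+\lambda I\preceq e^{u}(\nabla^2\xi_i(w^*)+\lambda I). \tag{16}$$

Then (6) holds with $A_\pm=e^{\pm u}\nabla^2f(w^*)$. Let $P$ be the mean preconditioner at $w^*$. The one at $w_k$ lies between $e^{-u}P$ and $e^uP$.

Put $\sigma'=\sigma(1+L/\gamma)$. The eigenvalues of $M_S$ and $P^{-1}$ lie in $[\gamma,\gamma+L]$. Hence the inexact solve changes $d_k$ by at most $\sigma'\|g_k\|_P$ in the $P^{-1}$-norm. It changes $g_k^Td_k$ by at most the fraction $\sigma'$. By Lemma 3, (8)–(10) hold with

$$\eta=e^u-1+\sigma',\qquad\rho=3(1+2\vartheta),$$

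provided $\eta\le1/2$.

The thresholds in (3) can be restricted to the range of the spectrum, so only $T=O(\sqrt{1+\kappa/s})$ is needed. Corollary 1 therefore remains valid, with the spectrum of $\nabla^2f(w^*)$, once $u$ and $\sigma'$ are below a small constant times $(1+\kappa/s)^{-1/4}$. The matrix in (2) has condition number $O(s)$, so a limit of

$$\mathrm{CG}_{\max}=O\big(\sqrt s\,\log(s+\kappa)\big)$$

inner steps is sufficient.

For logistic regression and maximum entropy, $v^T\nabla^2\xi_i(w)v$ is a variance under the predicted class probabilities. These probabilities change by a factor of at most $\exp(2\|x_i\|\|w-w^*\|)$, where $x_i$ is the feature vector. So (16) holds with $u=2R\max_i\|x_i\|$ when the sublevel set lies within distance $R$ of $w^*$. For these two models our rate is thus a local one.

### 5.3 l2-loss Linear SVM

Here the generalized Hessian is used. If no example has margin exactly one at $w^*$, every loss is quadratic near $w^*$. On a small enough sublevel set, (16) then holds with $u=0$, and the conclusions of Section 5.2 apply.

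## 6 A Lower Bound for Limited Memory

With a fixed preconditioner, one previous step is as good as all of them on a quadratic. We show that this fails under any fixed amount of noise, for every window length.

**Theorem 4.** *Let $m\ge1$ and $\alpha\in(0,1/2]$. For every sufficiently large $\bar\kappa$ there is a number*

$$t\ge1-\frac{240(m+2)}{\alpha^2\bar\kappa}$$

*with the following property. For all $K\ge1$ and $\delta\in(0,1)$, there are a quadratic with condition number at most $\bar\kappa$ and i.i.d. symmetric matrices $B_k$ with $EB_k=I$ and $\|B_k-I\|\le\alpha$ such that, with probability at least $1-\delta$,*

$$\Delta_k=t^k\Delta_0\qquad(k\le K).$$

*This holds for Algorithm 1 with $d_k=-B_kg_k$ and any subspaces that contain $d_k$ and $p_{k-1}$ and are contained in those of* Window($m$).

These directions satisfy (8)–(10) with $P=I$, $\eta=0$ and $\rho=2$. With $\alpha=1/2$, the theorem shows that the term $\bar\kappa/m$ in Theorem 3 is sharp. It also covers truncated flexible CG. The case $m=1$ includes (4) with $\bar d_k=p_{k-1}$, which is also the momentum rule of Martens and Grosse [2015].

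We will choose the spectrum so that the algorithm coincides with the heavy ball method, with a momentum $\beta<1$ that does not depend on $\bar\kappa$. Without noise, constant momentum corresponds to the Marchenko–Pastur law [Pedregosa and Scieur, 2020]. Our measures are modifications of that law.

### 6.1 Construction of the Spectrum

Let $N=m+2$, $0<\phi\le1/(20N)$ and $\beta=r^2=1-\phi$. Define polynomials $R_k(x)$ and $Q_k(x)$ by the recurrence

$$Y_{k+1}=(1+\beta-x)Y_k-\beta Y_{k-1},$$

with $R_{-1}=R_0=1$, $Q_{-1}=0$ and $Q_0=1$. For a signed measure $\pi$, write

$$\pi(p)=\int p\,d\pi,\qquad y_i(\pi)=\pi(R_{\lfloor i/2\rfloor}R_{\lceil i/2\rceil}).$$

**Lemma 4.** *Let $u<1$ be close enough to one, $t=u^2$ and $\mu=(1-u)(1-\beta/u)$. There are positive measures $\pi_0,\pi_1$ on $[\mu,4]$ such that $\pi_1(1/x)<4\phi N$,*

$$\pi_1(Q_i)=(t-\beta)t^i\qquad(0\le i\le m), \tag{17}$$

*and the numbers $y_i=y_i(\pi_0)$ satisfy*

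$$y_0=1,\qquad y_1=t-\beta,\qquad y_{i+2}=ty_i-\pi_1(xQ_{\lfloor i/2\rfloor}Q_{\lceil i/2\rceil})\quad(i\ge0). \tag{18}$$

*Proof.* Substitute $x=1+\beta-2r\cos\omega$, and let $\langle\cdot\rangle$ be the average over $\omega\in[0,2\pi]$. For an even function $F=\sum_{j\in\mathbb Z}F_je^{\mathrm ij\omega}$, define a signed measure on $[(1-r)^2,(1+r)^2]$ by

$$[F](p)=\langle2\sin^2\omega\;F\,p(x)/x\rangle.$$

We have $Q_k=r^k\sin((k+1)\omega)/\sin\omega$ and $R_k=Q_k-\beta Q_{k-1}$. With $\bar\imath=i\bmod2$, the product formula for sines gives

$$[F](xQ_kQ_j)=r^{k+j}(F_{k-j}-F_{k+j+2}), \tag{19}$$

$$y_i([F])=r^i\Big(F_{\bar\imath}+rF_{i+1}-\phi\sum_{j\ge0}r^jF_{i+2+j}\Big). \tag{20}$$

For (20), put $z=e^{\mathrm i\omega}$. Then $R_k=r^k\operatorname{Im}(z^k(z-r))/\sin\omega$, $x=|z-r|^2$, and $(z-r)^2/x=-rz+\phi\sum_{j\ge0}r^jz^{j+2}$.

*Step 1: a solution for $u=1$.* Let $\chi_j=1$ for $|j|\le N$, let $\chi_j$ decrease linearly to zero at $|j|=3N$, and let it vanish beyond. Put

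$$G=\sum_{j\ge2}r^{j-2}\chi_j\le2N,\qquad c=\frac{\phi}{2(1+r-\phi G)}\in(0,\phi/3].$$

Define even trigonometric polynomials $F$ and $h$ by their coefficients for $j\ge0$:

$$F_j=\beta\,1\{j=0\}+c\chi_j,\qquad h_j=\phi F_j+r(F_{j+1}-F_{j-1})\,1\{j\ge2\}.$$

Let $\pi_1=[h]$, and let $\pi_0$ be $[F]$ plus an atom of mass $\phi/2$ at zero, where every $R_k$ equals one.

From (20), $y_i-y_{i+2}=r^i(h_{\bar\imath}-h_{i+2})$. By (19), this is the recursion in (18). Also,

$$y_0=\phi/2+\beta+c(1+r-\phi G)=1,\qquad y_0-y_1=\pi_0(x)=F_0-F_2=\beta.$$

So (18) holds.

Next, $\sum_{j\ge2}r^{j-2}h_j=2\phi cG-c(1+r)$. Thus (20) with $i=0$ gives

$$\pi_1(1)=\phi\beta+2\phi c(1+r-\phi G)=\phi.$$

Since $h_j=\phi c$ for $1\le j<N$, (19) gives $\pi_1(x)=\phi\beta$ and $\pi_1(xQ_i)=0$ for $1\le i<m$. The recurrence for $Q_i$ now yields $\pi_1(Q_i)=\phi$ for $i\le m$, which is (17).

*Step 2: strict positivity and size.* We have $F\ge\beta-4Nc>0$. Summing the coefficients of $h$ and using $\phi=2c(1+r-\phi G)$,

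$$\frac{h(0)}c=(1-r)^2(2r+3)+2\phi\sum_{j\ge2}(1-r^j)\chi_j\ \in\ (0,\,10\phi^2N^2].$$

For $N\le j\le3N$ we have $-c/N\le h_j\le-8\phi c$.

Let $e_j=1-\cos j\omega$ and $\Sigma=\sum_{j=N}^{3N}e_j$. Averaging $e_j\le2e_i+2e_{i+j}$ over $N\le i<2N$ shows that $\sum_{1\le j<N}e_j\le4\Sigma$. Since $h(\omega)-h(0)=-2\sum_{j\ge1}h_je_j$,

$$0<h(0)\le h(\omega)\le h(0)+2c\Sigma/N.$$

Now $1/x=\sum_iQ_i$, so (19) gives $\langle2\sin^2\omega/x^2\rangle=1/\phi$. Further, $2\sin^2\omega/x^2\le1/(\beta e_1)$ and $\langle e_j/e_1\rangle=j$. Hence

$$\pi_1(1/x)\le10c\phi N^2+4c(2N+1)/\beta<4\phi N.$$

*Step 3: the measure $\pi_1$ for $u<1$.* Let

$$\hat h=h+x\sum_{i=0}^{m+1}c_iQ_i,\qquad\pi_1=[\hat h].$$

By (19), $[xQ_i](Q_j)=\beta^i1\{i=j\}$. So (17) holds if $c_i=((t-\beta)t^i-\phi)/\beta^i$ for $i\le m$. These coefficients tend to zero as $u\to1$, and $c_{m+1}$ is still free.

Define numbers $y_i$ by (18). Since $\hat h$ has degree at most $3N$,

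$$y_i=C_{\bar\imath}\,u^i+r^i\hat h_{\bar\imath}/(t-\beta)\qquad(i\ge3N).$$

Here $C_0$ and $C_1$ are affine in $c_{m+1}$, with coefficients continuous in $u$. At $u=1$ and $c_{m+1}=0$, both equal $\phi/2$.

Put $x'=1+\beta+2r\cos\omega$. At $u=1$,

$$C_0-C_1=\beta-\sum_{i\ge0}(-r)^i(\hat h_{\bar\imath}-\hat h_{i+2})=\beta-\frac1\phi\langle2\sin^2\omega\;\hat h/x'\rangle.$$

The last equality is (20) with $i=0$ and $r$ replaced by $-r$. Because $x/x'=(2+2\beta)\sum_i(-1)^iQ_i-1$, the coefficient of $c_{m+1}$ in $C_0-C_1$ is $-(2+2\beta)(-\beta)^{m+1}/\phi\ne0$.

For $u$ near one we can therefore choose $c_{m+1}$ so that $C_0=C_1\equiv C$. As $u\to1$, we have $c_{m+1}\to0$, $C\to\phi/2$, and $\hat h\to h$ uniformly. So $\pi_1$ stays positive, with $\pi_1(1/x)<4\phi N$.

*Step 4: the measure $\pi_0$ for $u<1$.* At $x=\mu$ the recurrence has roots $u$ and $\beta/u$. Hence

$$R_k(\mu)=(1-v)u^k+v(\beta/u)^k,\qquad v=O(1-u).$$

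Put $\zeta=r/u$. For the unit atom $\delta_\mu$,

$$y_i(\delta_\mu)=(1-v)^2u^i+v^2r^i\zeta^i+v(1-v)r^i(\zeta^{\bar\imath}+\zeta^{-\bar\imath}).$$

Let $\mathcal P_\zeta$ be the Poisson kernel, with Fourier coefficients $\zeta^{|j|}$. By (20),

$$y_i([\mathcal P_\zeta])=r^i\Big(\zeta^{\bar\imath}-\zeta^{i+1}\frac{\zeta-r}{1-r\zeta}\Big). \tag{21}$$

The terms in $r^i\zeta^i$ therefore cancel in

$$\pi'=\frac C{(1-v)^2}\Big(\delta_\mu+\frac{v^2(1-r\zeta)}{\zeta(\zeta-r)}[\mathcal P_\zeta]\Big).$$

Since $\zeta-r=\zeta(1-u)$, the coefficient of $[\mathcal P_\zeta]$ tends to zero.

Let $\mathcal E$ be the space of sequences that, for $i\ge3N$, equal $r^i$ times a function of $\bar\imath$. It has dimension $3N+2$. The sequence $y_i-y_i(\pi')$ belongs to $\mathcal E$, and it tends to $y_i([F])$ as $u\to1$.

Consider the span of $\mathcal P_r$ and the even trigonometric polynomials of degree at most $3N$. It also has dimension $3N+2$. By (20) and (21), the map $\hat F\mapsto(y_i([\hat F]))_i$ sends it into $\mathcal E$. The map is injective, because the polynomials $R_{\lfloor i/2\rfloor}R_{\lceil i/2\rceil}$ have every degree. It is thus an isomorphism, and it does not depend on $u$.

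It follows that $y_i-y_i(\pi')=y_i([\hat F])$ for some $\hat F$ that tends uniformly to $F>0$. For $u$ close to one, $\pi_0=\pi'+[\hat F]$ is a positive measure on $[\mu,4]$ satisfying (18). □

### 6.2 Proof of Theorem 4

Apply Lemma 4 with $\phi=\alpha^2/(20N)$, choosing $u$ so that $\mu=4/\bar\kappa$. For large $\bar\kappa$,

$$1-t\le2(1-u)\le\frac{3\mu}\phi=\frac{240N}{\alpha^2\bar\kappa}.$$

Let $d\pi_2=x^{-1}d\pi_1$. Its total mass is $\nu<\alpha^2/5$.

*An ideal process.* Take the orthogonal sum of $L^2(\pi_0)$ and countably many copies of $L^2(\pi_2)$. Let the Hessian $A$ be multiplication by $x$. Let $g_0$ be the constant one in $L^2(\pi_0)$, and let $n_k$ be the constant $\|g_k\|$ in the $k$th copy. Run

$$d_k=-(g_k+n_k),\qquad p_k=d_k+\beta p_{k-1},\qquad g_{k+1}=g_k+Ap_k. \tag{22}$$

Then

$$g_k=R_k(A)g_0-\sum_{j<k}AQ_{k-1-j}(A)n_j.$$

Induction with (18) gives $\|g_k\|^2=t^k$ and $g_{k+1}^Tg_k=(t-\beta)t^k$. By (17),

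$$g_k^Tn_j=-(t-\beta)t^{k-1}\qquad(1\le k-j\le m+1). \tag{23}$$

In particular, $g_{k+1}^Td_k=0$.

We claim that $g_k^Tp_j=0$ whenever $1\le k-j\le m+2$. Suppose this holds up to $k$. For $j\ge0$ with $1\le k-j\le m+1$, (22) gives $g_k^Td_j=0$. Then (23) gives $g_k^Tg_j=(t-\beta)t^{k-1}$. For these $j$,

$$p_k^TAp_j=-g_k^T(g_{j+1}-g_j)+\beta(g_k-g_{k-1})^Tp_j.$$

If $j\le k-2$, both terms vanish. If $j=k-1$, then $g_{k-1}^Tp_{k-1}=-t^{k-1}$, and the right side equals $-t^k+(t-\beta)t^{k-1}+\beta t^{k-1}=0$. Hence $g_{k+1}^Tp_j=0$ for these $j$. Finally,

$$g_{k+1}^Tp_k=g_{k+1}^Td_k+\beta g_{k+1}^Tp_{k-1}=0,$$

which proves the claim.

So $g_{k+1}$ is orthogonal to the whole subspace of *Window($m$)*. Since $p_k\in\operatorname{span}\{d_k,p_{k-1}\}$, (22) is exactly Algorithm 1 for all subspaces in the theorem. Each step decreases $f$ by $-g_k^Tp_k/2=t^k/2$, and $g_k\to0$. Therefore $\Delta_k=t^k\Delta_0$.

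*Realization by i.i.d. matrices.* The value $\Delta_0$ and all inner products in the first $K$ steps depend only on $\pi_0(x^j)$ and $\pi_2(x^j)$ for $-1\le j\le2K+2$. By Carathéodory's theorem, we may replace both measures by finitely supported measures on $[\mu,4]$ with the same integrals.

Take an integer $q\ge K^2/\delta$, and work in the finite-dimensional space

$$\bigoplus_{j=0}^K L^2(\pi_0)\otimes\big(L^2(\pi_2)\otimes R^q\big)^{\otimes j}.$$

Let $A$ multiply by $x$ in the last $L^2$ factor, and let $g_0$ be the constant one at level $j=0$. For the $i$th coordinate vector $\mathbf e_i\in R^q$, define $J_iv=v\otimes1\otimes\mathbf e_i$, with $J_i=0$ on the top level. Then $\|J_i\|\le\sqrt\nu$. Set

$$B_k=I\pm(J_{i_k}+J_{i_k}^T),$$

with independent uniform signs and indices. Clearly $EB_k=I$ and $\|B_k-I\|\le2\sqrt\nu\le\alpha$.

With probability at least $1-\delta$, the indices $i_0,\dots,i_{K-1}$ are distinct. The gradient $g_k$ lies in levels at most $k$ and involves only $\mathbf e_{i_0},\dots,\mathbf e_{i_{k-1}}$. Hence $J_{i_k}^Tg_k=0$, and $B_kg_k=g_k+n_k$ with $n_k=\pm g_k\otimes1\otimes\mathbf e_{i_k}$.

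The $A$-invariant subspaces generated by $g_0,n_0,n_1,\dots$ are mutually orthogonal, and $n_k$ has spectral measure $\|g_k\|^2\pi_2$. The first $K$ iterations therefore reproduce the ideal process. □

## 7 Conclusions

We have shown that resampling the Hessian at every iteration is compatible with a spectral bound of CG type, provided the past directions are kept. Two directions give no square-root speed-up in the worst case, and a window of length $m$ gives a speed-up of order $m$. Three directions that summarize the past recover the square root.

Three questions remain open:

1. Can the full bound (3) be attained with bounded memory?
2. Is the dependence on the noise level $\alpha$ in Theorem 4 sharp?
3. Does the rate of Section 5.2 extend to the global phase, where the mean preconditioner changes substantially?
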